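# A Short Proof of the Payment Guarantee for the DP-hSRC Auction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DP-hSRC auction of Jin, Su, Ding, Nahrstedt and Borisov recruits workers for mobile crowd sensing by greedy covering and draws its price with the exponential mechanism. Their main theorem bounds its expected total payment. We give a self-contained proof that consists of one telescoping sum and one application of Jensen's inequality. The printed theorem needs a hypothesis. We prove it, with the original constants, whenever the privacy budget ε is at most 6 or the largest total quality β of a worker is at least 1/2, and we show that neither threshold can be relaxed. The proof also covers every instance on which the printed bound holds for all ε. It further yields a simpler bound that needs no condition on ε or β.**

***Keywords*—incentive mechanism; exponential mechanism; greedy covering; mobile crowd sensing**

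## I. Introduction

A mobile crowd sensing platform buys observations from people who carry sensing devices. It needs enough observations to answer each task reliably, and it wants to spend little. The price it announces should also reveal little about any one bid. Jin *et al.* [1] proposed the DP-hSRC auction for this purpose.

Their main result [1, Theorem 6] compares the auction's total payment $R$ with the best single-price payment $R_{\mathrm{OPT}}$:

$$
\mathbb E[R]\le 2\beta H_mR_{\mathrm{OPT}}+\frac{6Nc_{\max}}{\epsilon}\ln\Big(e+\frac{\epsilon|\mathcal P|\beta H_mR_{\mathrm{OPT}}}{c_{\min}}\Big). \tag{1}
$$

Here $N$ is the number of workers, $\mathcal P\subseteq[c_{\min},c_{\max}]$ is the price set, and $\epsilon$ is the privacy budget. The number $m$ is the total quality requirement in integer units, $H_m$ is the $m$th harmonic number, and $\beta$ is the largest total quality of one worker.

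The original proof imports a covering bound from [2]. It then introduces three level sets of prices, estimates a tail probability, splits the expectation, solves an implicit inequality for the splitting threshold, and compares the largest payment with the smallest. Our proof needs neither the imported bound nor these steps. The contributions are as follows.

- **A short proof.** We prove (1) from scratch when $\epsilon\le6$ or $\beta\ge1/2$, and on every instance where the covering bound used in [1] is valid (Theorem 2). The case $\epsilon\le 6$, which includes the small budgets that [1] is concerned with, takes one line.
- **A bound for all parameters.** For every instance and every $\epsilon>0$, we obtain $\mathbb E[R]\le H_mR_{\mathrm{OPT}}+(2Nc_{\max}/\epsilon)\ln|\mathcal P|$ (Theorem 1).
- **Necessity of a hypothesis.** With no condition on $\epsilon$ or $\beta$, inequality (1) is false. The constants $6$ and $1/2$ are both best possible (Theorem 3).

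## II. Related Work

The only earlier proof of (1) that we know is the one in [1]. Its probabilistic part follows the analysis of the exponential mechanism by McSherry and Talwar [3]. Both ingredients of our proof have close precedents.

The harmonic guarantee for greedy set cover goes back to Johnson [4] and Lovász [5]. Dobson [6] and Wolsey [7] proved more general results, for covering integer programs and submodular cover, which imply our Lemma 1. Our proof of that lemma adapts the textbook averaging argument [8, Section 1.6] to real-valued qualities with a common unit. It needs no linear program and no charges on individual tasks.

Bassily *et al.* [9, Lemma 7.1] proved the bound on the expected loss of the exponential mechanism that appears below as (6); see also [10, Claim 2.3]. They express the expectation through Shannon entropy and use the fact that the uniform distribution maximizes entropy. We instead compute one exponential moment, in which the sampling weights cancel. Passing from such a moment to a mean by Jensen's inequality is a standard device for bounding expected maxima [10, Equation 4].

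Thus we claim neither ingredient as a new result, and the saving over the entropy argument alone is modest. Our contribution is the short, complete derivation of (1), together with the sharp conditions on $\epsilon$ and $\beta$.

## III. Preliminaries

This section recalls the part of the model of [1] on which the payment depends.

### A. System Overview

There are workers $1,\dots,N$ and tasks $1,\dots,K$, with $K\ge1$. Worker $i$ bids a bundle $\Gamma_i$ of tasks and a price $\rho_i$.

For $j\in\Gamma_i$, her *quality* is $q_{i,j}=(2\theta_{i,j}-1)^2$, where $\theta_{i,j}$ is the probability that she labels task $j$ correctly. For $j\notin\Gamma_i$ we put $q_{i,j}=0$. Task $j$ has *requirement* $Q_j=2\ln(1/\delta_j)$, where $\delta_j\in(0,1)$ is its error tolerance. Hence qualities can take any values in $[0,1]$, and requirements any positive values.

As in [1], all qualities and requirements are integer multiples of a unit $\Delta q>0$. We write

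$$
m=\frac1{\Delta q}\sum_jQ_j,\qquad \beta=\max_i\sum_jq_{i,j},\qquad H_d=\sum_{t=1}^d\frac1t,\qquad H_0=0.
$$

### B. Scope

The bids are fixed throughout. The statements of [1] about privacy, truthfulness, individual rationality and running time are separate from (1). We neither use nor reprove them.

## IV. Mathematical Formulation

A *cover at price* $x$ is a set $S$ of workers, all with $\rho_i\le x$, such that $\sum_{i\in S}q_{i,j}\ge Q_j$ for every task $j$. The price set $\mathcal P$ is a finite nonempty subset of $[c_{\min},c_{\max}]$, where $c_{\min}>0$, and every price in it admits a cover.

Let $S_{\mathrm{OPT}}(x)$ be a smallest cover at price $x$. The benchmark is

$$
R_{\mathrm{OPT}}=\min_{x\in\mathcal P}x\,|S_{\mathrm{OPT}}(x)|.
$$

Covers are nonempty, so $R_{\mathrm{OPT}}\ge c_{\min}$.

## V. Mechanism Design

We analyze Algorithm 1 of [1] unchanged. Its output can be described in two stages.

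**Winner selection.** For each $x\in\mathcal P$, start with $S=\emptyset$. Define the residual requirement of task $j$ and the gain of worker $i$ by

$$
Q'_j=\max\Big\{0,\;Q_j-\sum_{i\in S}q_{i,j}\Big\},\qquad g_i=\frac1{\Delta q}\sum_j\min\{Q'_j,q_{i,j}\}.
$$

While some $Q'_j$ is positive, add to $S$ a worker of largest gain among the unselected workers with $\rho_i\le x$. Ties are broken by any fixed rule. Call the final set $S(x)$, and put

$$
R(x)=x|S(x)|,\qquad R_{\min}=\min_{x\in\mathcal P}R(x).
$$

**Price selection.** Draw a price $p$ according to

$$
\Pr[p=x]=\frac{e^{-\lambda R(x)}}{Z},\qquad Z=\sum_{y\in\mathcal P}e^{-\lambda R(y)},\qquad \lambda=\frac{\epsilon}{2Nc_{\max}}. \tag{2}
$$

Each worker in $S(p)$ receives $p$, so the total payment is $R=R(p)$.

## VI. Analysis

This section contains the whole proof. We first bound the number of winners in Lemma 1.

**Lemma 1.** *For every $x\in\mathcal P$, we have $|S(x)|\le H_m|S_{\mathrm{OPT}}(x)|$. Consequently,*

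$$
R_{\min}\le H_mR_{\mathrm{OPT}}. \tag{3}
$$

*Proof:* Let $O=S_{\mathrm{OPT}}(x)$. Consider a step with current set $S$ and total residual $d=\sum_jQ'_j/\Delta q$, a positive integer.

Since $O$ is a cover, $Q'_j\le\sum_{i\in O\setminus S}q_{i,j}$ for every $j$. This remains true when each summand is capped at $Q'_j$, because either no summand changes or one of them becomes $Q'_j$. Summing over $j$ gives $d\le\sum_{i\in O\setminus S}g_i$. The selected worker therefore has gain $g\ge d/|O|$. The residual drops to the integer $d-g\ge0$, and

$$
H_d-H_{d-g}\ge\frac gd\ge\frac1{|O|}. \tag{4}
$$

The residual runs from $m$ to $0$, so summing (4) over all steps gives $H_m\ge|S(x)|/|O|$. Multiplying by $x|O|$ and minimizing over $x$ gives (3). ■

Theorem 1 adds the cost of drawing the price at random.

**Theorem 1.** *For every instance and every $\epsilon>0$,*

$$
\mathbb E[R]\le H_mR_{\mathrm{OPT}}+\frac{2Nc_{\max}}{\epsilon}\ln|\mathcal P|. \tag{5}
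$$

*Proof:* By Jensen's inequality, (2), and $Z\ge e^{-\lambda R_{\min}}$,

$$
e^{\lambda\mathbb E[R]}\le\mathbb E\big[e^{\lambda R}\big]=\frac{|\mathcal P|}{Z}\le|\mathcal P|\,e^{\lambda R_{\min}}.
$$

Taking logarithms gives

$$
\mathbb E[R]\le R_{\min}+\frac{2Nc_{\max}}{\epsilon}\ln|\mathcal P|, \tag{6}
$$

and (3) finishes the proof. ■

The guarantee of [1] now follows by comparing terms.

**Theorem 2.** *Inequality (1) holds under any one of the following conditions:*

*(a) $\epsilon\le6$;*

*(b) $\beta\ge1/2$;*

*(c) $R_{\min}\le2\beta H_mR_{\mathrm{OPT}}$.*

*Conversely, on an instance that violates (c), inequality (1) fails for all sufficiently large $\epsilon$.*

*Proof:* Under (a), the last term of (1) is at least $Nc_{\max}$, and $R\le Nc_{\max}$ always.

By (3), condition (b) implies (c). So assume (c) and $\epsilon>6$. Then $2\beta H_mR_{\mathrm{OPT}}\ge R_{\min}\ge c_{\min}$, so the logarithm in (1) is at least $\ln|\mathcal P|$. Each term on the right of (1) is thus at least the corresponding term of (6).

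For the converse, $\mathbb E[R]\ge R_{\min}$ for every $\epsilon$, while the right side of (1) tends to $2\beta H_mR_{\mathrm{OPT}}$ as $\epsilon\to\infty$. ■

**Strength of the result.** The proof in [1] uses its imported Lemma 2 only to obtain (c). Theorem 2 therefore covers every instance on which that proof is valid. By the converse, it also covers every instance on which (1) is true for all $\epsilon$.

The proof never uses the definition of $\beta$, so (1) always holds with $\beta$ replaced by any number that is at least $1/2$. In particular, if $\beta$ is measured in units of $\Delta q$, as $m$ is, then (1) holds with no condition.

**The covering step is unavoidable.** Take any set cover instance with $K$ elements and largest set size $s$. Let all prices be $1$, and let $\Delta q$, all requirements and all qualities on bundles equal $1/(2s)$. Then $\beta=1/2$ and $m=K$. Letting $\epsilon\to\infty$ in (1) gives the classical $H_K$ guarantee for greedy set cover. So every proof of case (b) must also establish that guarantee.

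## VII. Worst-Case Performance Evaluation

We now evaluate the auction on explicit instances to show that Theorem 2 needs its hypotheses. Section VI does not depend on this section.

In every instance below, all bidding prices equal $c_{\min}=c_{\max}=1$, the price set is $\mathcal P=\{1\}$, and $\Delta q$ is the largest common unit of the data.

### A. A Counterexample to the Unrestricted Statement

Take one task with $\delta_1=e^{-2}$, and $400$ workers who bid for it with $\theta_{i,1}=0.55$. Then $Q_1=4$ and $q_{i,1}=\Delta q=\beta=0.01$, so $m=400$ and $H_m\le1+\ln400<7$.

Every worker is needed, so $R=R_{\mathrm{OPT}}=400$. For $\epsilon=100$, however, the right side of (1) is less than

$$
56+24\ln(e+2800)<248.
$$

The step that fails in [1] is its Lemma 2, whose approximation factor $2\beta H_m$ is below $1$ here. This concerns the lemma as stated in [1]; we make no claim about the original result in [2].

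### B. Sharpness of the Thresholds

Theorem 3 shows that neither numerical condition can be weakened. Its second part uses a variant of the familiar rows-and-blocks example for greedy set cover (cf. [4]). Both parts make use of the full range of tolerances $\delta_j\in(0,1)$ allowed by the model.

**Theorem 3.** *(i) For every $\epsilon>6$, some instance violates (1). (ii) For every $b\in(0,1/2)$, some instance with $\beta=b$ violates (1) for all sufficiently large $\epsilon$.*

*Proof:* (i) Take $N=K=1$ and $q_{1,1}=Q_1=\Delta q=\beta$. Then $m=1$ and $R=R_{\mathrm{OPT}}=1$. The right side of (1) is $2\beta+(6/\epsilon)\ln(e+\epsilon\beta)$, which tends to $6/\epsilon<1$ as $\beta\to0$.

(ii) Fix an integer $k\ge2$ with $2bk/(k-1)<1$. Put $r_0=0$, and for $s\ge1$ put

$$
a_s=\Big\lfloor\frac{r_{s-1}}{k-1}\Big\rfloor+1,\qquad r_s=r_{s-1}+a_s.
$$

The sequence $a_s$ is nondecreasing, and $(k-1)a_s>r_{s-1}$ gives $ka_s>r_s$.

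For an integer $T\ge1$, let the tasks be the cells of a grid with $k$ rows and $r_T$ columns. There is one *row worker* bidding for each row. For each $s\le T$, there is one *block worker* bidding for all cells in columns $r_{s-1}+1,\dots,r_s$. The largest bundle has $ka_T$ cells. Let $\Delta q$, all requirements and all qualities on bundles equal $b/(ka_T)$. Then $\beta=b$ and $m=kr_T$, and the row workers show that $R_{\mathrm{OPT}}\le k$.

Suppose that only block workers have been selected so far, and let $s$ be the largest index of an unselected block. A row worker gains at most $r_s$, whereas block worker $s$ gains $ka_s>r_s$. So the next winner is again a block worker. By induction, the auction selects all $T$ block workers, and $R_{\min}=T$.

The recursion gives

$$
r_s+k-1\le\frac{k}{k-1}\,(r_{s-1}+k-1).
$$

Hence $m\le k^2e^{T/(k-1)}$. Using $H_m\le1+\ln m$, we obtain

$$
2\beta H_mR_{\mathrm{OPT}}\le2bk(1+2\ln k)+\frac{2bk}{k-1}\,T<T
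$$

for large $T$. Condition (c) then fails, and the converse in Theorem 2 applies. ■

## VIII. Conclusion

The payment guarantee of the DP-hSRC auction rests on two facts. Each greedy step lowers the harmonic number of the residual requirement by at least $1/|S_{\mathrm{OPT}}(x)|$, and the price distribution satisfies $\mathbb E[e^{\lambda R}]=|\mathcal P|/Z$. Together they give (5) for all parameters. The original bound (1) follows whenever $\beta\ge1/2$ and is immediate whenever $\epsilon\le6$, and both thresholds are sharp.
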